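# The Typical Sample Complexity of Optimal Transport in the Real-Valued Combinatorial Pure Exploration of Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport is a motivating example for the real-valued combinatorial pure exploration of multi-armed bandit (R-CPE-MAB). Known sample complexity bounds depend on the instance, and they do not say how large the answer usually is. We determine its order for $n\times n$ transport problems with uniformly random marginals, independent costs, and unit Gaussian noise. Identifying the optimal plan with confidence $1-\delta$ typically takes $\Theta(n^5\log(1/\delta))$ pulls. With a budget of $zn^5$ pulls, $z\ge1$, the smallest average error probability is $\Theta(z^{-1/2})$. The upper bounds lose no factor of $\log n$ and are attained by an efficient algorithm that searches the whole transport polytope. The gap-based lower bound used in the R-CPE-MAB literature is typically of order $n^{9/2}$, so it is polynomially loose on ordinary instances.

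## 1 Introduction

In pure exploration, a player samples unknown distributions, called arms, until she can answer a question about their means. In combinatorial pure exploration (Chen et al., 2014), the means are the coefficients of a linear objective, and she must find the best feasible solution. Nakamura and Sugiyama (2023a) allowed the feasible solutions to be real vectors and called the resulting model the R-CPE-MAB. A main reason for this extension is the optimal transport problem

$$
\text{minimize }\sum_{i,j}\gamma_{ij}\pi_{ij}\qquad\text{subject to }\quad\pi\ge0,\quad\sum_j\pi_{ij}=a_i,\quad\sum_i\pi_{ij}=b_j .
$$

The supplies $a_i$ and demands $b_j$ are known. Each route $(i,j)$ is an arm with unknown mean cost $\gamma_{ij}$.

Nakamura and Sugiyama compare their CombGapE algorithm with a lower bound $H\log(1/\delta)$, where $H$ is a sum of inverse squared gaps, one for each arm. Their two bounds differ by a problem-dependent factor. They test the algorithm on a $9\times9$ transport problem with random marginals, after reducing the feasible set to a list of at most 1000 plans.

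That experiment suggests a question. *How many pulls does an $n\times n$ transport problem with random marginals need when every plan is allowed, and does $H$ give the right order?*

For independent costs, we show that the answer is of order $n^5$, while $H$ is of order $n^{9/2}$. The reason, in outline, is as follows. The optimal plan is supported on a spanning tree, and each unused route closes a cycle in that tree. The closest competitor to the optimal plan differs from it along one such cycle, and costs $r\approx n^{-2}$ more per unit of flow. This cycle has length $\ell\approx\sqrt n$. Deciding the sign of its cost takes $\ell^2/r^2$ pulls, of which $H$ accounts for only $\ell/r^2$. Most of the work lies in controlling the cycles and in finding the critical ones within the same budget.

Section 2 defines the model. Section 3 evaluates the hardness of a typical instance. Section 4 gives the algorithm and the matching bounds, and Section 5 concludes. All proofs are in the appendices.

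**Related Works and the Location of this Work**

Table 1 lists the quantities studied here.

| Quantity | Role | Typical order (this work) |
|---|---|---|
| $H$ | Gap-based lower bound | $n^{9/2}$ |
| $\rho^*$ | Allocation-based lower bound | $n^5$ |
| $\rho^{\mathrm{unif}}$ | The same bound under uniform sampling | $n^{13/2}$ |
| Pulls needed at confidence $1-\delta$ | Fixed confidence | $n^5\log(1/\delta)$ |
| Least average error with $zn^5$ pulls | Fixed budget | $z^{-1/2}$ |

*Table 1: Random $n\times n$ transport problems, which have $d=n^2$ arms.*

**Combinatorial Pure Exploration.** Chen et al. (2017) introduced $\rho^*$ for binary actions and constructed instances on which it is much larger than $H$. Nakamura and Sugiyama (2023b, 2023c) treat real-valued action sets of exponential size, with fixed confidence and with a fixed budget. Their guarantees are stated instance by instance.

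**Transductive Linear Bandits.** RAGE (Fiez et al., 2019) and Peace (Katz-Samuels et al., 2020) apply to the R-CPE-MAB. Their guarantees involve $\rho^*$, a union-bound or Gaussian-width term, and logarithmic factors. We know of no earlier evaluation of these quantities on random transport problems. For ordinary best-arm identification with random means, an average error of order (budget)$^{-1/2}$, up to logarithms, appears in Atsidakou et al. (2022).

**Random Linear Programs and Random Trees.** Work on the random assignment problem mainly concerns the optimal value (Aldous, 2001). We borrow three tools: conditioning on the optimal basis (Dyer et al., 1986), the unimodularity of a product of two simplices (see De Loera et al., 2010), and bounding dual variables by short alternating paths (Frieze and Sorkin, 2007). They lead to a random spanning tree of a weighted Ferrers graph, a class of graphs introduced by Ehrenborg and van Willigenburg (2004). Distances of order $\sqrt n$ are known for uniform spanning trees of high-dimensional graphs with comparable degrees (Michaeli et al., 2021) and of graphs with linear minimum degree (Alon et al., 2022). Our graphs can have vertices of very small degree, so we prove the required estimates directly from Wilson's algorithm.

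**Contribution of this Work**

We prove the five entries of Table 1, each up to constant factors. The costs need not be identically distributed. Our fixed-confidence algorithm is correct on every cost matrix with a unique optimum, and randomness of the instance is used only to bound its number of pulls.

## 2 Problem Formulation

There are $n\ge2$ suppliers and $n$ demanders. The arms are the $d=n^2$ edges $e=(i,j)$ of the complete bipartite graph between them. Pulling $e$ returns $\gamma_e$ plus independent $\mathcal N(0,1)$ noise.

The marginals $a,b$ are known positive probability vectors. We assume that they are *generic*: $\sum_{i\in I}a_i\ne\sum_{j\in J}b_j$ for all nonempty proper subsets $I,J$. The action set $\mathcal A$ consists of all vertices of the transport polytope, and $\pi^*$ minimizes $\gamma^\top\pi$ over $\mathcal A$.

An algorithm is *$\delta$-correct* if, for every $\gamma$ with a unique optimum, it stops almost surely and returns $\pi^*$ with probability at least $1-\delta$. Its number of pulls is denoted by $\tau$.

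Following Nakamura and Sugiyama (2023b), define

$$
\Delta_{(s)}=\min_{\pi\in\mathcal A:\ \pi_s\neq\pi_s^*}\frac{\gamma^\top(\pi-\pi^*)}{|\pi_s-\pi^*_s|},\qquad H=\sum_s\frac1{\Delta_{(s)}^2}.
$$

For a positive probability vector $\lambda$ on the arms, let

$$
\rho(\lambda)=\max_{\pi\in\mathcal A\setminus\{\pi^*\}}\frac{\sum_s(\pi_s-\pi^*_s)^2/\lambda_s}{(\gamma^\top(\pi-\pi^*))^2}.
$$

Put $\rho^*=\inf_\lambda\rho(\lambda)$, and let $\rho^{\mathrm{unif}}$ be the value at the uniform $\lambda$.

**Random instances.** Fix $\kappa\ge1$. The vectors $a$ and $b$ are uniform on the probability simplex. These two vectors and all the costs $\gamma_e$ are independent. Each $\gamma_e$ has a density $f_e$ such that

- $f_e=0$ on $(-\infty,0]$, and $f_e\le\kappa$ everywhere;
- on $(0,1/(2\kappa)]$, the function $f_e$ is $\kappa$-Lipschitz and at least $1/\kappa$.

Uniform costs on $[0,1]$ and standard exponential costs are examples. Almost surely, the marginals are generic and distinct actions have distinct costs.

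The positive constants $c,C$ depend only on $\kappa$ and may change from line to line. A term $o(1)$ tends to zero as $n\to\infty$ with $\kappa$ and the parameters $z,\varepsilon,u$ below fixed. It does not depend on $\delta$ or on the algorithm.

## 3 The Hardness of a Typical Instance

We first express the hardness measures through cycles. We then describe the cycles of a random instance and evaluate the measures.

### 3.1 Gaps and Fundamental Cycles

We recall some standard facts (Bertsimas and Tsitsiklis, 1997, Chapter 7). A spanning tree $T$ supports exactly one real vector $\pi^T$ with marginals $a,b$. Call $T$ *feasible* if $\pi^T$ is positive on $T$. For generic marginals, $T\mapsto\pi^T$ is a bijection from feasible trees to $\mathcal A$.

An edge $e\notin T$ closes a *fundamental cycle* $\mathcal C_e$, of length $\ell_e$. Let $\chi_e$ be the vector that alternates between $+1$ and $-1$ along this cycle, equals $+1$ on $e$, and vanishes off the cycle. The *potentials* of $T$ are the numbers $x_i,y_j$ with $x_1=0$ and $y_j-x_i=\gamma_{ij}$ on $T$. For any edge $e=(i,j)$, write

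$$
w_e=y_j-x_i,\qquad r_e=\gamma_e-w_e .
$$

The *reduced cost* $r_e$ is zero on $T$ and equals $\gamma^\top\chi_e$ off $T$.

Every plan $\pi$ satisfies

$$
\pi-\pi^T=\sum_{e\notin T}\pi_e\chi_e, \tag{1}
$$

because the difference of the two sides is supported on $T$ and has zero marginals. If $T$ is feasible, then $\pi^T+t\chi_e$ is another action for some $t>0$. Moving to it is called a *pivot*. Hence a feasible tree is the unique optimum exactly when $r_e>0$ for all $e\notin T$.

From now on, $T$ denotes the optimal tree unless stated otherwise.

**Proposition 3.1.** *If the optimum is unique, then, with $e$ ranging over the edges outside $T$,*

$$
\max_e\frac{\ell_e}{r_e^2}\le H\le\sum_e\frac{\ell_e}{r_e^2},\qquad
\max_e\frac{\ell_e^2}{r_e^2}\le\rho^*\le\sum_e\frac{\ell_e^2}{r_e^2},\qquad
\rho^{\mathrm{unif}}=n^2\max_e\frac{\ell_e}{r_e^2}.
$$

The proof is in Appendix A.

### 3.2 The Shape of the Optimal Tree

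Let $\alpha=2^{-16}$. Call the potentials of $T$ *regular* if

- **(R1)** $w_e\le1/(4\kappa)$ for every edge $e$, and
- **(R2)** for some real $x_0$, the sets $I_0=\{i:x_i\le x_0\}$ and $J_0=\{j:y_j>x_0\}$ each have at least $\alpha n$ elements.

We write $\Pr_0$ and $\mathbb E_0$ for probability and expectation conditional on a fixed regular value of the potentials. The marginals remain random under this conditioning.

**Proposition 3.2.** *The potentials are regular with probability $1-o(1)$. Under $\Pr_0$, the following hold.*

1. *The tree $T$ is a spanning tree of $G=\{e:w_e>0\}$, drawn with probability proportional to $\prod_{e\in T}h_e$. The weights $h_e\in[1/\kappa,2\kappa]$ are determined by the potentials.*
2. *Given $T$, the variables $r_e$, $e\notin T$, are independent, with densities at most $2\kappa$. If $e\in G$, the density of $r_e$ is at least $1/\kappa$ on $(0,1/(4\kappa)]$.*

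The proof is in Appendix B.

Set $\ell_e=0$ for $e\in T$. Call an edge *$\varepsilon$-long* if it lies in $G\setminus T$ and $\ell_e\ge\varepsilon\sqrt n$. For $k>0$, let $W(k)$ be the number of edges in the union of the cycles $\mathcal C_e$ with $e\notin T$ and $r_e\le k/n^2$.

**Proposition 3.3.**

1. *For every edge, $\mathbb E_0\ell_e^2\le Cn$.*
2. *For every $k>0$, $\mathbb E_0W(k)\le C\min\{k\sqrt n,\ k+\sqrt{kn}\}$.*
3. *For $\varepsilon\in(0,1]$ and large $n$, there are at least $cn^2$ $\varepsilon$-long edges with $\Pr_0$-probability at least $1-C\varepsilon$.*

The proof is in Appendix C. Parts 1 and 3 say that cycles have length of order $\sqrt n$. Part 2 says that they overlap heavily, which our algorithm exploits.

### 3.3 Limitation of the Gap-Based Lower Bound

**Theorem 3.4.** *Let $Z$ be any one of $H/n^{9/2}$, $\rho^*/n^5$, and $\rho^{\mathrm{unif}}/n^{13/2}$. For every $z\ge1$,*

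$$
cz^{-1/2}-o(1)\le\Pr[Z\ge z]\le Cz^{-1/2}+o(1),\qquad \Pr[Z<1/z]\le Cz^{-1/4}+o(1).
$$

The proof is in Appendix D. In particular, $\rho^*/H$ is typically of order $\sqrt n=d^{1/4}$.

## 4 CycleElim Algorithm and Theoretical Analysis

We now give an algorithm, CycleElim, that attains the scale $n^5$. We state its correctness first and then its sample complexity, together with matching lower bounds.

### 4.1 CycleElim Algorithm

CycleElim proposes a tree and then checks it on fresh samples, following the verification approach of Karnin (2016). The proposal step repeatedly deletes edges of large estimated reduced cost, in the spirit of arc fixing for minimum-cost flow (Tardos, 1985). It stops sampling an edge once that edge lies on no remaining cycle, since its flow is then determined.

All batches use fresh samples. A subroutine *fails* if its next batch would exceed its budget.

**Algorithm 1: CycleElim$(\delta)$**

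For $B=2,4,8,\dots$:

1. Run Find-Tree$(B)$.
2. If it returns a tree $\hat T$ and Check-Tree$(\hat T,B,\delta)$ accepts, output $\pi^{\hat T}$ and stop.

**Algorithm 2: Find-Tree$(B)$, with budget $3B^2n^5$**

1. Let $E$ be the set of all edges, and let $q_0$ be the power of two in $[n^{3/4},2n^{3/4})$.
2. For $q=q_0,q_0/2,\dots,1$:
   - Set $\beta_q=q/B$, $\ N_q=\lceil n^{9/2}/\beta_q^2\rceil$, and $\theta_q=q^{2/3}(\beta_q+\beta_q^2)/n^2$.
   - Pull each edge that lies on a cycle of $E$ exactly $N_q$ times, and let $\hat\gamma_e$ be its sample mean. Set $\hat\gamma_e=0$ on the other edges of $E$.
   - Compute a feasible tree $\hat T\subseteq E$ that is optimal for $\hat\gamma$, and its reduced costs $\hat r_e$.
   - Replace $E$ by $\{e\in E:\hat r_e\le\theta_q\}$.
3. Return $\hat T$.

**Algorithm 3: Check-Tree$(\hat T,B,\delta)$, with budget $M=B^2n^5\log(B/\delta)$**

1. Take the fundamental cycles of $\hat T$ one at a time. For a cycle of length $\ell$, try $s=\ell,2\ell,4\ell,\dots$ until it passes:
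   - Pull each edge of the cycle $s/\ell$ times, and estimate its reduced cost from the sample means.
   - The cycle passes if the estimate exceeds $\ell\sqrt{(2/s)\log(MB/(\delta s))}$.
2. Accept when all cycles have passed.

The set $E$ always retains $\hat T$, so the restricted problems are feasible. For each $B$, the algorithm solves $O(\log n)$ transport problems and examines $(n-1)^2$ cycles. It never enumerates $\mathcal A$ and does not use $\kappa$.

### 4.2 Accuracy and the Sample Complexity

Throughout, $\delta\in(0,1/2]$.

**Theorem 4.1.** *For all generic marginals, CycleElim is $\delta$-correct.*

In the next two theorems, probabilities are taken over both the random instance and the samples.

**Theorem 4.2 (fixed confidence).**

1. *For every $B\in\{2,4,8,\dots\}$, CycleElim satisfies*
$$
\Pr\big[\tau>6B^2n^5\log(B/\delta)\big]\le C/B+o(1).
$$
2. *For every $z\ge1$, every $\delta$-correct algorithm satisfies*
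$$
\Pr\Big[\tau\le\frac{n^5\log(1/\delta)}{8z}\Big]\le\delta+\delta^{1/4}+Cz^{-1/4}+o(1).
$$

The lower bound uses correctness on every cost matrix. The next theorem shows that the scale $n^5$ persists when the player knows the distribution of the instance and only needs to be right on average.

**Theorem 4.3 (fixed budget).** *For $z\ge1$, let $\mathrm{err}_n(z)$ be the infimum of $\Pr[\pi_{\mathrm{out}}\ne\pi^*]$ over all algorithms that make at most $zn^5$ pulls and output an action $\pi_{\mathrm{out}}$. Then*

$$
cz^{-1/2}-o(1)\le\mathrm{err}_n(z)\le Cz^{-1/2}+o(1).
$$

Appendix E analyzes the two subroutines. Appendix F proves Theorems 4.1 and 4.2, and Appendix G proves Theorem 4.3.

### 4.3 Comparison with Existing Works

The bounds stated for CombGapE and GenTS-Explore (Nakamura and Sugiyama, 2023a, 2023b) have a leading term $\sum_sV_s\Delta_{(s)}^{-2}\log(1/\delta)$, with problem-dependent factors $V_s$. By Theorems 3.4 and 4.2, any valid bound of this form on the full transport polytope typically needs $\max_sV_s$ to be at least of order $d^{1/4}$. No choice of arm selection strategy can remove this factor.

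RAGE enumerates the actions and pays for a union bound over them. Peace replaces that union bound by a squared Gaussian width. By (1), the width involves only the $(n-1)^2$ fundamental cycles, so its square is $O(\rho^*\log n)$. Theorem 3.4 therefore also evaluates the guarantee of Peace as $n^5$ times the logarithmic factors in that guarantee. CycleElim removes the factors that grow with $n$. It is also efficient for real-valued plans, whereas the oracle-based version of Peace is designed for binary actions.

## 5 Conclusion

On a random $n\times n$ transport problem, exact identification of the optimal plan takes order $n^5$ pulls. The gap-based bound misses a factor $\sqrt n$, which is the length of the critical cycle.

Our model differs from the experiment of Nakamura and Sugiyama (2023a) in two ways. Their marginals are normalized uniform variables, and their costs are geographic travel times. Our proofs do not cover those choices or the equal marginals of the assignment problem. Whether the exponent is the same in those settings remains open.

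## Appendix A: Proof of Proposition 3.1

For every seminorm,

$$
\max_{\pi\in\mathcal A\setminus\{\pi^*\}}\frac{\|\pi-\pi^*\|}{\gamma^\top(\pi-\pi^*)}=\max_{e\notin T}\frac{\|\chi_e\|}{r_e}.
$$

The inequality "$\le$" follows from (1) and the triangle inequality. Pivots give the reverse inequality. Applying this identity to a single coordinate and to a weighted Euclidean norm gives

$$
\Delta_{(s)}^{-2}=\max_{e:\,s\in\mathcal C_e}r_e^{-2},\qquad \rho(\lambda)=\max_{e\notin T}\ r_e^{-2}\sum_{s\in\mathcal C_e}\lambda_s^{-1}.
$$

The claims for $H$ and $\rho^{\mathrm{unif}}$ follow. By the Cauchy–Schwarz inequality, $\sum_{s\in\mathcal C_e}\lambda_s^{-1}\ge\ell_e^2$, which gives the lower bound on $\rho^*$. For the upper bound, take $\lambda_s$ proportional to $\sum_{e:\,s\in\mathcal C_e}\ell_e/r_e^2$. The normalizing constant is $\sum_e\ell_e^2/r_e^2$, and $\rho(\lambda)$ is at most this constant. ∎

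## Appendix B: Proof of Proposition 3.2

**Step 1: large sets have many tree neighbors.** Fix $p\in(0,1)$. Write $a_i=A_i/\sum_kA_k$ with independent standard exponential variables $A_i$. By the law of large numbers, with probability $1-o(1)$,

$$
n/2\le\sum_iA_i\le2n,\qquad\sum_iA_i^2\le4n,\qquad\#\{i:A_i<p/4\}\le pn/2 .
$$

Then any $pn$ or more suppliers have total mass at least $p^2/16$, while any $k$ suppliers have mass at most $4\sqrt{k/n}$. The same holds for demanders.

The $T$-neighbors of a set of vertices on one side have at least as much mass as the set itself. Therefore

$$
\text{every set of at least }pn\text{ vertices on one side has at least }2^{-12}p^4n\ T\text{-neighbors.} \tag{2}
$$

**Step 2: regularity.** Let $x_0$ be a median of the $x_i$, so that $|I_0|\ge n/2$. At least $n/2$ suppliers have $x_i\ge x_0$. Their $T$-neighbors lie in $J_0$, because costs are positive. Thus (2) with $p=1/2$ gives (R2).

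Call an edge *cheap* if $\gamma_e\le1/(12\kappa)$. Edges are cheap independently, each with probability at least $2p$, where now $p=1/(24\kappa^2)$. With probability $1-o(1)$, the following both hold.

- Every vertex meets at least $pn$ cheap edges. This follows from Chernoff's bound.
- Any two sets of at least $2^{-12}p^4n$ vertices on opposite sides are joined by a cheap edge. The failure probability is at most $4^ne^{-cn^2}$.

Fix $(i,j)$. Apply (2) to the cheap neighbors of $i$ and to those of $j$, and join the two resulting sets by a cheap edge. This gives cheap edges $(i,j_1),(i_1,j_2),(i_2,j)$ and tree edges $(i_1,j_1),(i_2,j_2)$. Optimality gives $w_e\le\gamma_e$ on all edges, and $w_e>0$ on $T$. Hence

$$
w_{ij}=w_{ij_1}-w_{i_1j_1}+w_{i_1j_2}-w_{i_2j_2}+w_{i_2j}\le\frac1{4\kappa},
$$

which is (R1).

**Step 3: all trees are equally likely to be feasible.** Fix a spanning tree $t$. Consider the linear map from flows on $t$ to the marginal coordinates $(a_2,\dots,a_n,b_1,\dots,b_n)$. Root $t$ at supplier 1 and pair each other vertex with the edge to its parent. In order of depth, the matrix of the map is triangular with unit diagonal, so the map preserves volume.

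It sends $\{\pi>0:\sum_{e\in t}\pi_e<1\}$ onto

$$
\{(sa,sb):0<s<1,\ a,b\text{ are probability vectors for which }t\text{ is feasible}\}.
$$

The volume of this cone is a fixed multiple of $\Pr[t\text{ is feasible}]$. That probability is therefore a number $p_n$ that does not depend on $t$.

**Step 4: the conditional law.** We have $T=t$ exactly when $t$ is feasible and its reduced costs off $t$ are positive. The first condition concerns only $(a,b)$, and the second only $\gamma$.

By the same triangular structure, the change of variables from $\gamma$ to the potentials and reduced costs of $t$ preserves volume. The joint density of $T=t$, the potentials, and the reduced costs is thus

$$
p_n\prod_{e\in t}f_e(w_e)\prod_{e\notin t}f_e(w_e+r_e),\qquad r_e>0\ \ (e\notin t).
$$

Let $S_e(w)=\Pr[\gamma_e>w]$. Under (R1), $S_e(w_e)\ge3/4$. Put $h_e=f_e(w_e)/S_e(w_e)$. Integrating out the reduced costs leaves

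$$
p_n\prod_{\text{all }e}S_e(w_e)\prod_{e\in t}h_e .
$$

Here $h_e=0$ off $G$ and $h_e\in[1/\kappa,2\kappa]$ on $G$, which proves part 1. Given $t$ and the potentials, the $r_e$ are independent with densities $f_e(w_e+r)/S_e(w_e)$ on $r>0$. This proves part 2. ∎

## Appendix C: Proof of Proposition 3.3

Fix regular potentials. We drop the subscript from $\Pr_0$ and $\mathbb E_0$ in this appendix.

Let $X$ be the random walk on $G$ that chooses each incident edge with probability proportional to $h_e$. Its *loop erasure* is the path obtained by appending each new position and, whenever that position is already on the path, cutting the path back to it. Let $L_t$ be the number of vertices of this path at time $t$. Let $\sigma_v$ be the hitting time of $v$.

**Theorem C.1** (Wilson, 1996; Lyons and Peres, 2016, Theorem 4.1). *Fix an order $v_1,v_2,\dots$ of the vertices of a finite connected graph with positive edge weights. Start with $T_1=\{v_1\}$. Obtain $T_{m+1}$ by adding the loop erasure of an independent walk from $v_{m+1}$, stopped on hitting $T_m$. The final spanning tree has probability proportional to the product of its edge weights.*

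Thus $T_m$ is the subtree of $T$ spanned by $v_1,\dots,v_m$. Also, the tree distance $\operatorname{dist}(u,v)$ has the law of $L_{\sigma_v}-1$ for a walk started at $u$.

Call $Q=I_0\cup J_0$ the *core*. The graph $G$ contains $I_0\times J_0$, and every edge of $G$ has an endpoint in $Q$. In particular, a path with $k$ vertices contains at least $\lfloor k/2\rfloor$ core vertices.

**Lemma C.2.** *From any vertex, the walk visits a given set $S\subseteq Q$ within the next three steps with probability at least $c|S|/n$.*

*Proof.* Each incident edge is chosen with probability at least $1/(2\kappa^2n)$. By symmetry, suppose that at least half of $S$ lies in $J_0$. From $I_0$, the next step hits $S$ with probability at least $|S|/(4\kappa^2n)$. From $J_0$, the next step enters $I_0$ with probability at least $\alpha/(2\kappa^2)$. From outside $Q$, the next step enters $Q$. ∎

Consequently, from any starting vertex,

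$$
\Pr[\sigma_v\ge mn]\le Ce^{-cm}\qquad(v\in Q,\ m=0,1,\dots). \tag{3}
$$

**Proof of part 1.** The process $L$ increases by at most one per step. If $L_t>2k$, then $t\ge k$ and $L$ exceeds $k$ throughout $[t-k,t]$. During the last $k$ steps, the walk must therefore avoid the first $k$ vertices of the path at time $t-k$. Lemma C.2 gives

$$
\Pr[L_t>2k]\le\exp\big(-c\lfloor k/2\rfloor\lfloor k/3\rfloor/n\big).
$$

Hence $\mathbb EL_t^4\le Cn^2$ for every $t$ and every starting vertex.

Start the walk at $u$, and let $F_t$ be the event that $X_t$ is a core vertex not visited before. By (3), $\sum_{t\ge mn}\Pr[F_t]\le Cne^{-cm}$. Applying Cauchy–Schwarz to each block of $n$ consecutive times gives $\sum_t\sqrt{\Pr[F_t]}\le Cn$. Therefore

$$
\sum_{v\in Q}\mathbb E\operatorname{dist}(u,v)^2\le\sum_t\mathbb E[L_t^2\mathbf 1_{F_t}]\le Cn\sum_t\sqrt{\Pr[F_t]}\le Cn^2 .
$$

Now average the inequality $\operatorname{dist}(u,u')^2\le2\operatorname{dist}(u,v)^2+2\operatorname{dist}(u',v)^2$ over $v\in Q$. This gives

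$$
\mathbb E\operatorname{dist}(u,u')^2\le Cn\quad\text{for all }u,u'. \tag{4}
$$

Part 1 follows, since $\ell_e\le\operatorname{dist}(i,j)+1$ for $e=(i,j)$.

**Proof of part 2.** Given $T$, each cycle is included in $W(k)$ independently, with probability at most $2\kappa k/n^2$. Summing the lengths and using part 1 gives $\mathbb EW(k)\le Ck\sqrt n$.

For the other bound, we claim that any $m$ fixed distinct vertices span a subtree with at most $C\sqrt{mn}$ vertices in expectation. Run Theorem C.1 with these vertices first. Let $K_l$ be the number of core vertices of $T_l$, and put $h=\sqrt{mn}$. The branch that first raises $K_l$ to at least $h$ adds at most $\max_{l\le m}\operatorname{dist}(v_1,v_l)$ vertices. Hence

$$
K_m\le h+\max_{l\le m}\operatorname{dist}(v_1,v_l)+\sum_{l<m}(K_{l+1}-K_l)\mathbf 1\{K_l\ge h\}.
$$

By (4), the maximum has expectation at most $C\sqrt{mn}$. When $K_l\ge h$, Lemma C.2 bounds the expected duration of the next walk by $Cn/h$. So $\mathbb EK_m\le C\sqrt{mn}$. Each branch is a path, so $T_m$ has at most $2K_m+m$ vertices. As $m\le2n$, the claim follows.

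Let $F$ contain each edge independently with probability $\min\{1,2\kappa k/n^2\}$, independently of $T$. We can couple $F$ so that it contains every $e\notin T$ with $r_e\le k/n^2$. The cycles of these edges lie in the union of $F$ and the subtree spanned by the endpoints of $F$. By the claim and Jensen's inequality,

$$
\mathbb EW(k)\le\mathbb E|F|+C\sqrt{n\,\mathbb E|F|}\le C(k+\sqrt{kn}).
$$

**Proof of part 3.** Let $\omega(v)$ be the total weight of the edges at $v$, and let $\Omega=\sum_v\omega(v)$. Then $cn^2\le\Omega\le Cn^2$. Start the walk from its stationary law $\omega(v)/\Omega$, which gives mass at least $c/n$ to each core vertex.

If a set $S$ of at most $m$ vertices is determined by $X_0,\dots,X_t$, then

$$
\Pr[X_{t+1}\in S]\le2\kappa m\,\mathbb E\frac1{\omega(X_t)}=\frac{4\kappa mn}{\Omega}\le\frac{Cm}n. \tag{5}
$$

For $t\ge k$, let $S$ consist of the first $k$ vertices of the erased path at time $t-k$, or of the whole path if it is shorter. Suppose that $X_{t-k+1},\dots,X_t$ are distinct and avoid $S$. If the path had at most $k$ vertices, it gains $k$ new ones. Otherwise it is never cut back to $k$ or fewer vertices. In both cases $L_t>k$. By (5), it follows that $\Pr[L_t\le k]\le Ck^2/n$.

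Distinct vertices have distinct hitting times. Together with (3), this gives, for every integer $m\ge1$,

$$
\mathbb E\,\#\{v\in Q:L_{\sigma_v}\le k\}\le\sum_{t<mn}\Pr[L_t\le k]+Cne^{-cm}\le k+Cmk^2+Cne^{-cm}.
$$

If $\varepsilon\sqrt n\ge1$, take $k=\lceil\varepsilon\sqrt n\rceil$ and $m=\lceil1/\varepsilon\rceil$. The right-hand side is then at most $C\varepsilon n$. So the expected number of pairs in $I_0\times J_0$ at tree distance less than $\varepsilon\sqrt n$ is at most $C\varepsilon n^2$. If $\varepsilon\sqrt n<1$, there are no such pairs.

By Markov's inequality, with probability at least $1-C\varepsilon$, at least $\alpha^2n^2/2$ pairs in $I_0\times J_0$ are at distance at least $\varepsilon\sqrt n$. Fewer than $2n$ of them are tree edges, and the others are $\varepsilon$-long. ∎

## Appendix D: Proof of Theorem 3.4

Let $g_e\ge0$ be determined by $T$, and let $t>0$. We have $\int_0^\infty\min\{1,g/r^2\}\,dr=2\sqrt g$. Proposition 3.2 therefore gives

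$$
\Pr\nolimits_0\Big[\sum_{e\notin T}\frac{g_e}{r_e^2}\ge t\Big]\le\mathbb E_0\sum_{e\notin T}\min\Big\{1,\frac{g_e}{tr_e^2}\Big\}\le\frac{4\kappa}{\sqrt t}\,\mathbb E_0\sum_{e\notin T}\sqrt{g_e}.
$$

Take $(g_e,t)=(\ell_e^2,zn^5)$ or $(\ell_e,zn^{9/2})$. By Proposition 3.3(1), the bound is at most $Cz^{-1/2}$ in both cases. Proposition 3.1 now gives the upper bound on $\Pr[Z\ge z]$.

Let $\mathcal F(\varepsilon,u)$ be the event that some $\varepsilon$-long edge has $r_e\le u/n^2$. Propositions 3.2(2) and 3.3(3) give

$$
\Pr[\mathcal F(\varepsilon,u)]\ge(1-C\varepsilon)(1-e^{-cu})-o(1). \tag{6}
$$

On this event, Proposition 3.1 gives $Z\ge\varepsilon^2/u^2$ for all three choices of $Z$.

Taking $\varepsilon$ to be a small constant and $u=\varepsilon/\sqrt z$ gives the lower bound on $\Pr[Z\ge z]$. Taking $\varepsilon=z^{-1/4}$ and $u=z^{1/4}$ gives the bound on $\Pr[Z<1/z]$. ∎

## Appendix E: Analysis of the Subroutines

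Write $t_-=\max\{-t,0\}$. The first lemma is deterministic.

**Lemma E.1.** *Let $T\subseteq E$ be any feasible tree. Let $\hat T$ be optimal for costs $\hat\gamma$ among the feasible trees in $E$. Let $\tilde r$ and $\hat r$ be the reduced costs of $\hat\gamma$ with respect to $T$ and $\hat T$. Then*

$$
\max_{e\in E}|\hat r_e-\tilde r_e|\le\sum_{e\in E}(\tilde r_e)_- .
$$

*Proof.* Let $p$ be the potentials of $\hat T$ minus those of $T$, both computed from $\hat\gamma$ and viewed as a function on all $2n$ vertices. For a supplier $i$ and a demander $j$, we have $\hat r_{ij}=\tilde r_{ij}+p_i-p_j$. Optimality gives $\hat r\ge0$ on $E$. Hence $p_i\ge p_j$ on every edge of $T$.

Fix $t\in[\min p,\max p)$ and let $S=\{v:p_v>t\}$. Some edge of $T$ crosses this cut, and every such edge has its supplier in $S$. Since $T$ carries positive flow, the supply in $S$ exceeds the demand in $S$.

Thus $\hat T$ also has an edge with $p_i>t\ge p_j$. On that edge, $p_i-p_j=(\tilde r_{ij})_-$. The intervals $[p_j,p_i)$ of such edges cover $[\min p,\max p)$. Therefore $\max p-\min p\le\sum_{e\in E}(\tilde r_e)_-$. ∎

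**Lemma E.2.** *For every real $B\ge1$, Find-Tree$(B)$ returns $T$ within its budget with $\Pr_0$-probability at least $1-C/B$.*

*Proof.* We first run the procedure without its budget. For each phase $q$, draw a vector $\zeta^q$ of independent $\mathcal N(0,1/N_q)$ errors on all edges, independently of the instance. An edge on no cycle of $E$ affects neither $\hat T$ nor the reduced costs on $E$. We may therefore treat the phase as using $\hat\gamma=\gamma+\zeta^q$ on all of $E$.

For $e\notin T$, put $\xi_e^q=\chi_e^\top\zeta^q$. Given $T$, this variable is $\mathcal N(0,\ell_e/N_q)$, and the vector $\xi^q$ is independent of $r$. Define

$$
D_q=\sum_{e\notin T}(r_e+\xi^q_e)_- .
$$

*Accuracy.* Given $T$ and $\zeta^q$, the summands of $D_q$ are independent. The density bound on $r_e$ gives

$$
\mathbb E_0[D_q^2\mid T,\zeta^q]\le\Big(\kappa\sum_e(\xi_e^q)^2\Big)^2+\kappa\sum_e|\xi_e^q|^3 .
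$$

By Cauchy–Schwarz and Proposition 3.3(1),

$$
\mathbb E_0D_q^2\le C\Big(\frac{n^5}{N_q^2}+\frac{n^{11/4}}{N_q^{3/2}}\Big)\le\frac{C(\beta_q^4+\beta_q^3)}{n^4}.
$$

Hence $\Pr_0[D_q>\theta_q]\le C\beta_qq^{-4/3}=Cq^{-1/3}/B$. These bounds sum to at most $C/B$ over the powers of two. For the last phase,

$$
\Pr\nolimits_0[\exists e\notin T:r_e+\xi_e^1\le0]\le2\kappa\,\mathbb E_0\sum_e|\xi^1_e|\le\frac{Cn^{9/4}}{\sqrt{N_1}}\le\frac CB .
$$

Suppose that none of these events occurs. By Lemma E.1 and induction on the phases, no edge of $T$ is ever deleted. In the last phase, $T$ is the unique optimum for $\hat\gamma$, so it is returned.

*Number of pulls.* On the same event, Lemma E.1 shows that an edge $e\notin T$ surviving phase $q$ has $r_e\le2\theta_q+|\xi_e^q|$. Since $T\subseteq E$, every edge on a cycle of $E$ lies on $\mathcal C_e$ for some $e\in E\setminus T$. The number of edges sampled in the next phase is therefore at most

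$$
U_q=W(2n^2\theta_q)+\sum_{e\notin T}\ell_e\,\mathbf 1\{2\theta_q<r_e\le2\theta_q+|\xi_e^q|\}.
$$

The sum has expectation at most $C\sum_e\mathbb E_0\ell_e^{3/2}/\sqrt{N_q}\le C\beta_q\sqrt n$. For the term $W$, use the first bound of Proposition 3.3(2) when $\beta_q\le1$ and the second when $\beta_q>1$. In both cases,

$$
\mathbb E_0U_q\le Cq^{2/3}\big(\beta_q\sqrt n+\beta_q^2\big).
$$

Since $N_{q/2}\le8n^{9/2}/\beta_q^2$ and $q_0^{2/3}\le2\sqrt n$,

$$
\mathbb E_0\sum_{q\ge2}N_{q/2}U_q\le C\sum_q\big(Bn^5q^{-1/3}+n^{9/2}q^{2/3}\big)\le CBn^5 .
$$

By Markov's inequality, $\sum_{q\ge2}N_{q/2}U_q\le B^2n^5$ with probability at least $1-C/B$. The first phase uses $n^2N_{q_0}\le2B^2n^5$ pulls. The total is then within the budget. ∎

**Lemma E.3.** *Let $B\ge2$, and fix an instance with a unique optimum $T$.*

1. *Check-Tree accepts a given feasible tree $\hat T\ne T$ with probability at most $\delta/B$.*
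2. *Put $M_0=B^2n^5$, $g_e=\ell_e^2/r_e^2+\ell_e$, and $Y=\sum_{e\notin T}\min\{1,(g_e/M_0)^{3/4}\}$. If $Y\le1/192$, then Check-Tree accepts $T$ with probability at least $1-1/B$.*

*Moreover, for a random instance, $\mathbb E_0Y\le C/B$.*

*Proof.* A try with $s$ pulls on a cycle of length $\ell$ gives an unbiased Gaussian estimate with variance $\ell^2/s$.

For part 1, fix a fundamental cycle of $\hat T$ whose true reduced cost is nonpositive. Acceptance requires this cycle to pass. A try of size $s$ passes with probability at most $\delta s/(MB)$. The sizes of all tries that the budget permits on this cycle sum to at most $M$, which proves the claim.

For part 2, put $\Lambda=\log(B/\delta)\ge1$ and $\Lambda_e=\log(MB/(\delta g_e))$. The hypothesis implies $g_e<M_0$, so

$$
1\le\Lambda_e=\log(M_0/g_e)+\log\Lambda+\Lambda\le6\Lambda(M_0/g_e)^{1/4}.
$$

Consider the first try on $\mathcal C_e$ with $s\ge8g_e\Lambda_e$. It has $s\le16g_e\Lambda_e$, and its threshold is at most $r_e/2$. It therefore fails to pass with probability at most

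$$
\exp\big(-sr_e^2/(8\ell_e^2)\big)\le e^{-\Lambda_e}=\frac{\delta g_e}{MB}.
$$

These probabilities sum to at most $\delta Y/B\le1/B$. If every cycle passes by this try, the number of pulls is at most $32\sum_eg_e\Lambda_e\le192MY\le M$.

Finally, $\int_0^\infty\min\{1,(t/r)^{3/2}\}\,dr=3t$ and $\ell_e\le2n$. Hence

$$
\mathbb E_0Y\le\frac{6\kappa\sum_e\mathbb E_0\ell_e}{\sqrt{M_0}}+n^2\Big(\frac{2n}{M_0}\Big)^{3/4}\le\frac CB. \qquad∎
$$

## Appendix F: Proof of Theorems 4.1 and 4.2

**Theorem 4.1.** By Lemma E.3(1), the error probability is at most $\sum_{B=2,4,\dots}\delta/B=\delta$.

For termination, fix the instance and let $B\to\infty$. With probability tending to one, $r_e+\xi^q_e>0$ for all $e\notin T$ and all $q$, so every phase of Find-Tree selects $T$. For fixed $n$, the procedure uses at most $n^2\sum_qN_q=O(B^2)$ pulls, but we must check that it stays within its budget. Since $\theta_{q_0}\to0$ and the noise tends to zero, the first phase deletes every edge outside $T$ with probability tending to one. No later phase then pulls any arm, so at most $2B^2n^5$ pulls are used.

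Also $Y\to0$, so Lemma E.3(2) applies for large $B$. The probability of continuing past stage $B$ therefore tends to zero. ∎

**Theorem 4.2(1).** By Lemmas E.2 and E.3 and Markov's inequality for $Y$, the algorithm stops by the end of stage $B$ with $\Pr_0$-probability at least $1-C/B$. Stage $B'$ uses at most $4B'^2n^5\log(B'/\delta)$ pulls. The sum over $B'\le B$ is at most $6B^2n^5\log(B/\delta)$. The potentials are irregular with probability $o(1)$. ∎

**Theorem 4.2(2).** Apply (6) with $\varepsilon=z^{-1/4}$ and $u=z^{1/4}$. Outside an event of probability $Cz^{-1/4}+o(1)$, some $e\notin T$ has $\ell_e^2/r_e^2\ge n^5/z$. Fix such an instance in which distinct actions have distinct costs.

Let $\gamma'=\gamma-t\chi_e$, where $t\in(r_e/\ell_e,2r_e/\ell_e]$. Two actions tie for at most one value of $t$, so we can choose $t$ to make the optimum for $\gamma'$ unique. Since $\gamma'^\top\chi_e<0$, that optimum is not $\pi^*$.

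Let $N=\lfloor n^5\log(1/\delta)/(8z)\rfloor$, so that $Nt^2\le\frac12\log(1/\delta)$. Let $F$ be the event that the algorithm outputs $\pi^*$ within $N$ pulls. Let $\mathcal L$ be the likelihood ratio of $\gamma$ to $\gamma'$ for the first $N$ pulls, with arbitrary pulls added after stopping.

Each mean differs by at most $t$ between the two instances. Conditioning on one pull at a time gives $\mathbb E_{\gamma'}\mathcal L^2\le e^{Nt^2}$. By Cauchy–Schwarz,

$$
\Pr\nolimits_\gamma[F]=\mathbb E_{\gamma'}[\mathcal L\mathbf 1_F]\le\sqrt{e^{Nt^2}\delta}\le\delta^{1/4}.
$$

Hence $\Pr_\gamma[\tau\le N]\le\delta+\delta^{1/4}$. Averaging over the instance completes the proof. ∎

## Appendix G: Proof of Theorem 4.3

**Upper bound.** For $z\ge3$, run Find-Tree$(\sqrt{z/3})$ and output any action if it fails. Lemma E.2 gives the claim. For $z<3$, enlarge $C$.

**Lower bound.** We pair instances by reflecting them across their nearest tie.

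Fix a constant $\varepsilon$ for which the probability in Proposition 3.3(3) is at least $1/2$. Put $\eta=\varepsilon/(2\sqrt z\,n^2)$. Let $\mathcal U$ be the event that

- the potentials are regular and every cost exceeds $n^{-5/2}$;
- one $\varepsilon$-long edge $e$ has $r_e\le\eta$;
- every other edge $e'\notin T$ has $r_{e'}>4\eta$.

Some cost is at most $n^{-5/2}$ with probability at most $\kappa n^{-1/2}$. Different choices of $e$ give disjoint events, so Proposition 3.2 yields

$$
\Pr[\mathcal U]\ge cn^2\,\frac\eta\kappa\,(1-8\kappa\eta)^{n^2}-o(1)\ge cz^{-1/2}-o(1). \tag{7}
$$

Fix the marginals. On $\mathcal U$, define

$$
\Phi(\gamma)=\gamma-t\chi_e,\qquad t=\frac{2r_e}{\ell_e}\le\frac1{\sqrt z\,n^{5/2}}.
$$

This is the orthogonal reflection in the hyperplane $\chi_e^\perp$.

*The reflection changes the optimum and is injective.* Under $\Phi(\gamma)$, the vector $\chi_e$ has cost $-r_e$. Since $|\chi_e^\top\chi_{e'}|\le\ell_e$, each other $\chi_{e'}$ has cost at least $r_{e'}-2r_e>2\eta$.

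Pivot on $e$, and let $s$ be the edge that leaves the tree. The fundamental cycle vectors of the new tree $T'$ are $-\chi_e$ and the vectors $\chi_{e'}+\chi_{e'}(s)\chi_e$. Under $\Phi(\gamma)$, the first has cost $r_e\in(0,\eta]$, and all the others have cost greater than $\eta$.

Thus $T'\ne T$ is the unique optimum for $\Phi(\gamma)$, and $\mathcal C_e$ is its unique cheapest fundamental cycle. We can recover $\gamma$ from $\Phi(\gamma)$ by reflecting in that cycle. So $\Phi$ is injective on $\mathcal U$. It is a reflection on each of finitely many pieces, and therefore preserves volume.

*The reflection nearly preserves the density.* Only the costs on $\mathcal C_e$ change. They start in $(n^{-5/2},1/(4\kappa)+\eta]$, so they stay in $(0,1/(2\kappa)]$ for large $n$. By the assumptions on the densities, the joint density at $\Phi(\gamma)$ is at least

$$
(1-\kappa^2t)^{\ell_e}\ge1-2\kappa^2\eta\ge\tfrac12
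$$

times the joint density at $\gamma$.

*The two instances are hard to distinguish.* Take any algorithm with at most $zn^5$ pulls, and let $\psi(\gamma)$ be its error probability at the fixed marginals. The Kullback–Leibler divergence between its transcripts under $\gamma$ and $\Phi(\gamma)$ is at most $zn^5t^2/2\le1/2$. The two optima differ, so Pinsker's inequality gives

$$
\psi(\gamma)+\psi(\Phi(\gamma))\ge\tfrac12 .
$$

The change of variables above gives $\mathbb E[\psi(\Phi(\gamma))\mathbf 1_{\mathcal U}]\le2\,\mathbb E\psi(\gamma)$. Averaging also over the marginals, we obtain

$$
3\Pr[\pi_{\mathrm{out}}\ne\pi^*]\ge\tfrac12\Pr[\mathcal U].
$$

Together with (7), this proves the theorem. ∎
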